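# Lower Bounds for Truncated Gröbner Bases from Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thomas and Weismantel solve the program $\max\{cx : Ax\le b,\ x\le u,\ x\in\mathbb N^n\}$, with non-negative data, by means of a truncated Gröbner basis. We bound this basis from below, instance by instance, in terms of the lists kept by dynamic programming. For $0/1$ programs with $d$ constraints the results are as follows. If $d=1$, then for every cost vector the basis has at least $|P|-1$ elements, where $P$ is the list of Pareto optimal solutions. For any $d$, some cost vector has a basis with at least $d(N^{1/d}-1)$ elements, where $N$ counts the values of $Ax$ on feasible points. Both bounds are sharp. For fixed $d\ge2$ and a prescribed cost vector we prove a weaker statement: a basis of polynomial size forces $|P|\le 2^{n^{o(1)}}$. The largest possible basis of a $0/1$ program has $2^n-1$ elements for $d=1,2$, and $\Theta(3^n/\sqrt n)$ elements for every $d\ge3$.

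**Key words:** integer programming, truncated Gröbner bases, test sets, dynamic programming, Pareto optimal solutions, shattering.

## 1 Introduction

Let $A\in\mathbb N^{d\times n}$ have rows $A_1,\dots,A_d$, and let $b\in\mathbb N^d$ and $c,u\in\mathbb N^n$. We write $IP(b,u)$ for the problem of maximizing $cx$ over the set of *feasible* points
$$F(b,u)=\{x\in\mathbb N^n : Ax\le b,\ x\le u\}.$$
It is a *knapsack problem* if $d=1$, and a *$0/1$ program* if $u$ is the all-ones vector $\mathbf 1$. Ties in cost are broken lexicographically. Since only finitely many points are compared, this rule can be absorbed into $c$ by scaling and perturbing. We therefore assume that $c$ is *generic*: $cv\neq0$ for every non-zero $v\in\mathbb Z^n$ with $|v|\le u$, where $|v|$ is taken componentwise.

A *test set* for a family of programs contains, for each non-optimal feasible point $x$ of each member, a vector $v$ such that $x+v$ is feasible and better. Gröbner bases of toric ideals provide test sets [2], [8]. Thomas and Weismantel [9] showed that the Buchberger algorithm can be truncated at the degree $(b,u)$, which explains a combinatorial algorithm of Urbaniak, Weismantel and Ziegler [10]. The resulting *truncated Gröbner basis* $T_c(b,u)$ is the minimal test set for the programs $IP(b',u')$ with $b'\le b$ and $u'\le u$. The union of these bases over all cost vectors is the *universal* truncated basis $UGB_A(b,u)$. The computations in [9] show that truncation can save a great deal. Our question is how small a truncated basis can be.

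We compare it with dynamic programming. A point $x\in F(b,u)$ is *Pareto optimal* if it is optimal for $IP(Ax,u)$. The list $P_c(b,u)$ of these points consists of the optima of all programs $IP(b',u)$ with $b'\le b$. The algorithm of Nemhauser and Ullmann [3] builds it one variable at a time; see [5] for a survey. Its length is at most the number of states
$$N(b,u)=|\{Ax:x\in F(b,u)\}|.$$

Test sets have long been known to be large for particular matrices; see [6] and [7]. Such examples leave open whether other instances have a small truncated basis and a huge Pareto list. One might expect this, since a single vector can improve exponentially many points. We show that it never happens for $0/1$ knapsack problems. On every such instance,
$$|T_c(b,\mathbf 1)|\ \ge\ |P_c(b,\mathbf 1)|-1 .$$
For $0/1$ programs with $d$ rows we prove that $|UGB_A(b,\mathbf 1)|\ge d\,(N(b,\mathbf 1)^{1/d}-1)$. We know of no earlier instance-by-instance comparison of this kind. The main tool is Pajor's form [4] of the Sauer–Shelah lemma.

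Section 2 proves these two bounds and their extensions to general $u$. Section 3 treats several rows and a prescribed cost vector. There we obtain only a subexponential bound on the Pareto list, and a polynomial bound remains open. Section 4 determines the largest truncated bases of $0/1$ programs, whose growth rate jumps from $2$ to $3$ at the third constraint.

## 2 A lower bound for truncated Gröbner bases

Write $v=v^+-v^-$ for the decomposition of a vector into its positive and negative parts, and $p\sqsubseteq v$ if $p^+\le v^+$ and $p^-\le v^-$. If $cv>0$, a *reducer* of $v$ is an integer vector $p\sqsubseteq v$ with
$$p\ne v,\qquad cp>0,\qquad Ap\le (Av)^+ .$$
The next lemma restates the description of $T_c(b,u)$ in Section 3 of [9].

**Lemma 2.1** *A vector $v\in\mathbb Z^n$ lies in $T_c(b,u)$ if and only if $cv>0$, both $v^+$ and $v^-$ are feasible, and $v$ has no reducer. Such a vector lies in every test set for the programs $IP(b',u')$ with $b'\le b$, $u'\le u$.*

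*Proof.* In [9], the monomial $x^ys^\sigma r^\rho$ represents the point $y$ of the program $IP(Ay+\sigma,\,y+\rho)$, and this right hand side is its degree. The set $T_c(b,u)$ consists of the elements of the reduced Gröbner basis of degree at most $(b,u)$ [9, Proposition 2.7]. A monomial of such a degree is in the initial ideal exactly when its point can be improved, that is, when it is divisible by
$$m_p=x^{p^-}s^{(Ap)^+}r^{p^+}$$
for some $p$ with $cp>0$.

The degree of $m_v$ is $(\max\{Av^+,Av^-\},|v|)$. It is at most $(b,u)$ exactly when $v^+$ and $v^-$ are feasible. Moreover, $m_p$ properly divides $m_v$ exactly when $p$ is a reducer of $v$. So the stated conditions describe the minimal generators of the initial ideal in the relevant degrees. For such a generator, $v^+$ is the only point of its program that is better than $v^-$. Hence the corresponding basis element is $v$, and no test set can omit it. ■

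Following Scarf [6], we treat the cost as one more row and put
$$z(v)=(Av,\,-cv)\in\mathbb Z^{d+1}.$$
A *splitting* of $v$ is an ordered pair $(p,q)$ of non-zero integer vectors $p,q\sqsubseteq v$ with $p+q=v$. Coordinate $i$ *blocks* the splitting if $z_i(p)>0>z_i(q)$. We call $v\ne0$ *irreducible* if each of its splittings is blocked. Replacing $(p,q)$ by $(-q,-p)$ shows that $-v$ is then irreducible too.

**Lemma 2.2** *Let $cv>0$, and let $v^+$ and $v^-$ be feasible. Then $v\in T_c(b,u)$ if and only if $v$ is irreducible.*

*Proof.* Coordinate $i$ blocks $(p,q)$ exactly when $z_i(p)>\max\{0,z_i(v)\}$. So the splitting is unblocked exactly when $Ap\le(Av)^+$ and $cp\ge0$. Since $c$ is generic, this says that $p$ is a reducer. ■

**Example 2.3** Let $A=c=(1,2,4,\dots,2^{n-1})$, $b=2^n-1$ and $u=\mathbf 1$. All $2^n$ points are Pareto optimal. Write $e_j$ for a unit vector and $\mathbf 1_S$ for the incidence vector of $S$. For $S\subseteq\{1,\dots,j-1\}$, the vector $e_j-\mathbf 1_S$ has no reducer: a reducer would keep $e_j$ and omit part of $S$, which raises the weight. This gives $2^n-1$ basis elements, one for each non-empty support.

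We now find a trace of this example in every program. A *sign vector* is an element of $\{0,\pm1\}^n$. It is *on* $U$ if its support is contained in $U$.

**Definition 2.4** *A set $U\subseteq\{1,\dots,n\}$ is free if $\mathbf 1_U$ is feasible and, for every non-zero sign vector $p$ on $U$, the vector $z(p)$ has both a positive and a negative coordinate.*

The empty set is free, and subsets of free sets are free. Let $\Phi$ be the number of free sets. Put
$$\bar u=\max\{1,u_1,\dots,u_n\},\qquad \theta=\log_2(1+\bar u),$$
so that $\theta=1$ for $0/1$ programs. In that case, inequality (1) below is Pajor's lemma [4]. We adapt its usual inductive proof; see [11] for other extensions to integer points.

**Lemma 2.5** $|P_c(b,u)|\le\Phi^{\theta}$.

*Proof.* Let $X$ be a set of integer points in the box $[0,u]$. Say that $X$ *shatters* $U$ if, for every sign vector $p$ with support $U$, some $x\in X$ satisfies $0\le x+p\le u$. Let $sh(X)$ count the shattered sets. We claim that
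$$|X|\le sh(X)^\theta. \tag{1}$$

We use induction on $n$. The case $n=0$ is trivial, and if $u_n=0$ the last coordinate can be dropped. Otherwise slice $X$ by its last coordinate into $X_0,\dots,X_{u_n}\subseteq\mathbb N^{n-1}$, and let $t<t'$. A set shattered by $X_t$ or $X_{t'}$ is shattered by $X$. If both slices shatter $U$, then $X$ shatters $U\cup\{n\}$: use $X_t$ when $p_n=1$ and $X_{t'}$ when $p_n=-1$. Thus $sh(X)\ge\alpha+\beta$, where $\alpha\ge\beta$ are the two largest among $sh(X_0),\dots,sh(X_{u_n})$. By induction,
$$|X|\le\alpha^\theta+\bar u\beta^\theta\le(\alpha+\beta)^\theta .$$
The last step holds because $(\alpha+\beta)^\theta-\alpha^\theta$ is non-decreasing in $\alpha$ and equals $\bar u\beta^\theta$ at $\alpha=\beta$. This proves (1).

It remains to show that a set $U$ shattered by $P_c(b,u)$ is free. Taking $p=-\mathbf 1_U$ gives a feasible point $x\ge\mathbf 1_U$. As $A\geq 0$, the point $\mathbf 1_U$ is feasible. Suppose that a non-zero sign vector $p$ on $U$ has $z(p)\le0$. By extending $p$ to a sign vector with support $U$, we find $x\in P_c(b,u)$ with $0\le x+p\le u$. Then $A(x+p)\le Ax$ and $c(x+p)>cx$, a contradiction. The case $z(p)\ge0$ follows by negating $p$. ■

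The next lemma turns supports into basis elements. It is in the spirit of Voronoi's description [12] of the relevant vectors of a lattice through shortest vectors in classes modulo 2.

**Lemma 2.6** *Let $L$ be a subgroup of $\mathbb Z^n$ that contains a sign vector with support $U\ne\emptyset$. Let $f$ be a linear function that vanishes at no non-zero sign vector of $L$ on $U$. Then there is a sign vector $v\in L$ with support $U$ and $f(v)>0$ such that $f(p)f(q)<0$ for every splitting $(p,q)$ of $v$ with $p\in L$.*

*Proof.* Among the sign vectors in $L$ with support $U$, choose $v$ with $|f(v)|$ minimal and $f(v)>0$. If $(p,q)$ is a splitting with $p\in L$, then $q\in L$, and $p-q$ is another sign vector in $L$ with support $U$. Hence $|f(p)-f(q)|\ge|f(p)+f(q)|$. Since $f(p)$ and $f(q)$ are non-zero, their signs differ. ■

**Theorem 2.7** *For every knapsack problem, $|P_c(b,u)|\le(1+|T_c(b,u)|)^\theta$. In particular, every $0/1$ knapsack problem satisfies*
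$$|T_c(b,\mathbf 1)|\ge|P_c(b,\mathbf 1)|-1 .$$

*Proof.* Let $U\ne\emptyset$ be free. For each non-zero sign vector $p$ on $U$, the two coordinates of $z(p)$ are non-zero and have opposite signs. Apply Lemma 2.6 with $L=\mathbb Z^n$ and $f=z_1$. A splitting $(p,q)$ of the resulting vector $v$ is blocked by coordinate 1 if $z_1(p)>0$, and by coordinate 2 otherwise. Also $cv>0$, and $v^+,v^-\le\mathbf 1_U$ are feasible. By Lemma 2.2, $U$ is the support of an element of $T_c(b,u)$. Hence $\Phi\le1+|T_c(b,u)|$, and Lemma 2.5 applies. ■

**Corollary 2.8** *On a $0/1$ knapsack problem, with the items in any order, the Nemhauser–Ullmann algorithm uses $O(n(1+|T_c(b,\mathbf 1)|))$ arithmetic operations.*

*Proof.* The algorithm computes the lists $P_c(b,u^{j})$ for $u^{j}=e_1+\dots+e_j$. Each is obtained from its predecessor by a merge that takes time linear in the length of the predecessor [3], [5]. By Lemma 2.1, $T_c(b,u^j)\subseteq T_c(b,\mathbf 1)$. So Theorem 2.7 bounds every list by $1+|T_c(b,\mathbf 1)|$. ■

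Thus, up to a constant factor, dynamic programming solves a $0/1$ knapsack problem in the number of operations needed to write down its truncated basis as a list of $n$-vectors. No improvement of the truncated Buchberger algorithm can change this.

With several rows, we cut a free set into $d$ pieces.

**Theorem 2.9** *For all $A$, $b$ and $u$ there is a generic cost vector $c\in\mathbb N^n$ such that*
$$|UGB_A(b,u)|\ \ge\ |T_c(b,u)|\ \ge\ d\left(N(b,u)^{1/(d\theta)}-1\right).$$

*Proof.* Let $c=c_0+\sum_{i=1}^dM^{d+1-i}A_i$, where $c_0\in\mathbb N^n$ is generic and $M$ is a large integer. Whenever $|v|\le u$ and $Av\ne0$, the sign of $cv$ is that of the first non-zero entry of $Av$. For $x\in F(b,u)$, the optimum $y$ of $IP(Ax,u)$ therefore satisfies $Ay=Ax$. Hence $|P_c(b,u)|=N(b,u)$.

For $1\le i\le d+1$, put
$$L_i=\{p\in\mathbb Z^n:A_1p=\dots=A_{i-1}p=0\}.$$
Let $U$ be free. For $i=d,d-1,\dots,1$, choose $U_i$ to be an inclusion-maximal support, possibly empty, of a sign vector of $L_i$ on $U\setminus(U_{i+1}\cup\dots\cup U_d)$. Since $L_1=\mathbb Z^n$, the set $U$ is the disjoint union of the $U_i$.

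No non-zero sign vector on $U_i$ lies in $L_{i+1}$. For $i=d$ this holds because $U$ is free. For $i<d$, adding such a vector to the one with support $U_{i+1}$ would contradict maximality. So if $U_i\neq\emptyset$, Lemma 2.6 applies with $L=L_i$ and $f=A_i$. It gives a vector $v_i\in L_i$ with support $U_i$ and $A_iv_i>0$, whence $cv_i>0$.

Suppose that $p$ is a reducer of $v_i$. The first $i-1$ entries of $Ap$ are non-positive. Since $cp>0$, they vanish and $A_ip\ge0$. Thus $p\in L_i$ and $0\le A_ip\le A_iv_i$. This contradicts the conclusion of Lemma 2.6 for the splitting $(p,v_i-p)$. Therefore $v_i$ lies in
$$T_i=T_c(b,u)\cap(L_i\setminus L_{i+1}).$$

Put $v_i=0$ if $U_i=\emptyset$. The tuple $(v_1,\dots,v_d)$ determines $U$, and the sets $T_i$ are disjoint. By the arithmetic-geometric mean inequality,
$$\Phi\le\prod_{i=1}^d(1+|T_i|)\le\Bigl(1+\frac{|T_c(b,u)|}{d}\Bigr)^d .$$
Lemma 2.5 completes the proof. ■

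**Example 2.3 continued.** By Theorem 4.1 below, the $2^n-1$ vectors found earlier form the whole basis. So Theorem 2.7 is sharp for every $n$. The exponent $\theta$ is also sharp: for $n=1$, $A=c=(1)$ and $b=u\geq 1$, there are $u+1$ Pareto optimal points and one basis element.

Next let $A$ be block diagonal with $d$ blocks $(1,2,\dots,2^{m-1})$, and let $u=\mathbf 1$ and $b=A\mathbf 1$. Then $N(b,u)=2^{dm}$. A vector of positive cost that meets two blocks has a reducer, namely a restriction to one block that has positive cost. Theorem 4.1, applied to each block, gives $|T_c(b,u)|\le d(2^m-1)$ for every $c$. Thus the bound on $|T_c(b,u)|$ in Theorem 2.9 is sharp for all $d$ and $m$.

The one-row example also shows the scope of these results. The $n$ vectors $e_j-e_1-\dots-e_{j-1}$, which add one to a binary number, form a test set for all programs $IP(b',\mathbf 1)$. So our bounds do not extend to test sets that serve a single vector of upper bounds. They measure the cost of serving every $u'\le u$, as truncation does.

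There is no polynomial bound in the other direction.

**Example 2.10** Let $n=2m+1$, $A=(1,\dots,1,m)$, $b=m$ and $u=\mathbf 1$. Choose $c$ with $c_n>c_1+\dots+c_{n-1}$. Every Pareto list has at most $m+1$ entries. As in Example 2.3, the vectors $e_n-\mathbf 1_S$ with $S\subseteq\{1,\dots,n-1\}$ and $|S|\le m$ have no reducer. Hence $|T_c(b,\mathbf 1)|\ge2^{n-2}$.

## 3 A prescribed cost vector

Theorem 2.9 chooses the cost vector. In this section $c$ is given. We show that a large free set still contains the support of a long basis element. The proof extracts a rapidly converging sequence of columns, a device familiar from Erdős–Szekeres type theorems; see [1]. Put
$$D=d+1,\qquad K=10D^2,\qquad \Lambda=K^{3D^4}.$$

**Proposition 3.1** *Let $k\geq1$, and let $U$ be a free set with $|U|\ge\Lambda^k$. Then $T_c(b,u)$ contains a sign vector on $U$ with exactly $2k$ non-zero entries.*

*Proof.* Let $t=2kD^3$. We construct sets $U=V_0\supseteq V_1\supseteq\dots\supseteq V_t$, and write $\delta_i^h$ for the diameter of $\{z_i(e_j):j\in V_h\}$. Given $V_h$, cut each of its $D$ coordinate ranges into $K$ equal intervals. Let $V_{h+1}$ consist of the indices whose columns lie in a most populated cell. Then
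$$\delta_i^{h+1}\le\delta_i^h/K,\qquad |V_t|\ge\Lambda^kK^{-Dt}\ge D+1 .$$
Fix $o\in V_t$, and put $\zeta^j=z(e_j)-z(e_o)$. Note that $|\zeta^j_i|\le\delta_i^h$ for $j\in V_h$.

The sets
$$S_h=\{i:|z_i(e_o)|>D\delta_i^h\},\qquad 0\le h\le t,$$
increase with $h$, so they take at most $D+1$ values. Since $t+1>2kD(D-1)(D+1)$, some set $S$ satisfies $S_h=S_{h+1}=S$ for at least $2kD(D-1)$ values of $h$. Call these values *stable*. We distinguish two cases, and write $\ell(p)=\sum_jp_j$.

*Case 1:* the numbers $z_i(e_o)$, $i\in S$, include both signs. Put $R=\{1,\dots,D\}$ and $L=\{p\in\mathbb Z^n:\ell(p)=0\}$.

*Case 2:* there is a sign $\epsilon$ with $\epsilon z_i(e_o)>0$ for all $i\in S$. This includes $S=\emptyset$. Put $R=\{1,\dots,D\}\setminus S$ and $L=\mathbb Z^n$.

We claim that for every stable $h$ there are $j\in V_h$ and $\mu,\nu\in R$ with
$$\zeta^j_\mu>4D\delta_\mu^{h+1},\qquad \zeta^j_\nu<-4D\delta_\nu^{h+1}. \tag{2}$$

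Suppose not. Then each $j\in V_h$ has a sign $\epsilon_j$ such that $\epsilon_j\zeta_i^j\ge-4D\delta_i^{h+1}$ for all $i\in R$. For each $i\in R$ with $\delta_i^h>0$, choose $j(i)\in V_h$ with $|\zeta_i^{j(i)}|\ge\delta_i^h/2$. As $\delta_i^h/2>4D\delta_i^{h+1}$, we have $j(i)\notin V_{h+1}$ and $\epsilon_{j(i)}\zeta_i^{j(i)}\ge\delta_i^h/2$.

Let $J$ be the set of chosen indices. Give its members $j$ distinct partners $j'\in V_t\setminus\{o\}$, and form the sign vector
$$p=\sum_{j\in J}\epsilon_j(e_j-e_{j'}).$$
For $i\in R$,
$$z_i(p)\ \ge\ \tfrac12\delta_i^h-4D(D-1)\delta_i^{h+1}-D\delta_i^{h+1}\ \ge\ D\delta_i^{h+1}. \tag{3}$$
(If $\delta_i^h=0$, all terms in (3) vanish.)

In Case 1, this gives $z(p)\ge0$. Genericity of $c$ gives $\delta_D^h>0$, so $p\neq0$. This contradicts the freeness of $U$.

In Case 2, consider the non-zero sign vector $p+\epsilon e_o$. For $i\in R$ we have $|z_i(e_o)|\le D\delta_i^{h+1}$, because $i\notin S_{h+1}$. For $i\in S$ we have $|z_i(p)|\le D\delta_i^h<\epsilon z_i(e_o)$. Together with (3), this gives $z(p+\epsilon e_o)\ge0$, again a contradiction. The claim is proved.

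There are at most $D(D-1)$ possible pairs $(\mu,\nu)$. Hence one pair satisfies (2) for $2k$ stable values $h_1<\dots<h_{2k}$, with indices $j_1,\dots,j_{2k}$. These indices are distinct, since (2) forces $j_a\in V_{h_a}\setminus V_{h_a+1}$. Let $W=\{j_1,\dots,j_{2k}\}$. Every sign vector $p$ on $W$ satisfies
$$z(p)=\ell(p)\,z(e_o)+\sum_{a=1}^{2k}p_{j_a}\zeta^{j_a}. \tag{4}$$

Let $p\in L$ be a non-zero sign vector on $W$, let $a$ be minimal with $p_{j_a}\ne0$, and let $i\in\{\mu,\nu\}$. In coordinate $i$ of (4), the terms with index $a'>a$ have total absolute value at most
$$\sum_{a'>a}\delta_i^{h_{a'}}\le2\delta_i^{h_a+1}.$$
The term $\ell(p)z_i(e_o)$ vanishes in Case 1. In Case 2 we have $|\ell(p)|\le 2k-a+1$ and $i\notin S$, so
$$|\ell(p)z_i(e_o)|\le\sum_{a'\ge a}D\delta_i^{h_{a'}+1}\le2D\delta_i^{h_a+1}.$$
By (2), the term $p_{j_a}\zeta_i^{j_a}$ exceeds all the others together. Thus $z_\mu(p)$ and $z_\nu(p)$ are non-zero and have opposite signs.

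Since $|W|$ is even, $L$ contains a sign vector with support $W$. Apply Lemma 2.6 with $f=z_\mu$, and let $(p,q)$ be a splitting of the resulting vector $v$. If $p\in L$, the splitting is blocked by $\mu$ when $z_\mu(p)>0$, and by $\nu$ otherwise.

If $p\notin L$, we are in Case 1 and $\ell(p)=-\ell(q)\ne0$. Choose $i\in S$ with $\ell(p)z_i(e_o)>0$. For both $p$ and $q$, coordinate $i$ of the sum over $a$ in (4) has absolute value at most $2\delta_i^{h_1}<|z_i(e_o)|$. So $i$ blocks the splitting.

Hence $v$ is irreducible, and $v$ or $-v$ lies in $T_c(b,u)$. ■

**Theorem 3.2** *For every $d$ there is a constant $C_d$ such that every program with $d$ rows, and with any generic cost vector, satisfies*
$$\log_2|P_c(b,u)|\ \le\ \theta\cdot2^{\,C_d\sqrt{\log_2(1+|T_c(b,u)|)}} .$$

*Proof.* Put $\tau=1+|T_c(b,u)|$, and let $U$ be a free set of maximum size $m$. If $j$ belongs to a free set, then $e_j\in T_c(b,u)$. So at most $\tau-1$ indices occur in free sets, and $\Phi\le\tau^m$. If $\tau=1$, Lemma 2.5 gives the result. Assume $\tau\ge2$.

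Let $k\ge1$ and $M=\Lambda^k$. If $m\ge M$, then by Proposition 3.1 every $M$-subset of $U$ contains the support of a basis element with $2k$ non-zero entries. A given support of this size lies in at most a fraction $(M/m)^{2k}$ of the $M$-subsets. Therefore
$$m\le\Lambda^k\tau^{1/(2k)},$$
and this also holds if $m<M$.

Now let $y=\sqrt{\log_2\tau}\geq 1$ and $k=\lceil y\rceil\le2y$. Using $y^2\le4^y$, we obtain
$$\log_2\Phi\le my^2\le(8\Lambda^2)^y.$$
By Lemma 2.5 we may take $C_d=\log_2(8\Lambda^2)$. ■

**Corollary 3.3** *Consider a family of $0/1$ programs with a fixed number of rows and with $|T_c(b,\mathbf 1)|\le n^{O(1)}$. Then all lists $P_c(b,u')$ with $u'\le\mathbf 1$ have at most $2^{n^{o(1)}}$ entries.*

*Proof.* Apply Theorem 3.2, using $T_c(b,u')\subseteq T_c(b,\mathbf 1)$. ■

The number of rows must be restricted. For $A=I_n$ and $b=u=\mathbf 1$, the basis has $n$ elements and the list has $2^n$. For $d\ge2$ we do not know whether the inequality
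$$|P_c(b,\mathbf 1)|\le\bigl(1+|T_c(b,\mathbf 1)|/d\bigr)^d,$$
or any bound polynomial for fixed $d$, holds for every cost vector.

## 4 The largest truncated Gröbner bases

The basis of a $0/1$ program consists of sign vectors of positive cost, so it has at most $(3^n-1)/2$ elements. Lemma 2.2 shows how close to this it can come.

**Theorem 4.1** *If $d\le2$, then distinct elements $v$ of $T_c(b,u)$ have distinct vectors $|v|$. Consequently*
$$|T_c(b,u)|\le\prod_{j=1}^n(u_j+1)-1 .$$
*For $0/1$ programs with $d=1$ or $d=2$, the maximum size of the basis is exactly $2^n-1$.*

*Proof.* Suppose that $v\ne v'$ are basis elements with $|v|=|v'|$. Both have positive cost, so $v'\ne-v$. Thus $p=(v+v')/2$ and $q=(v-v')/2$ are non-zero integer vectors with disjoint supports. The pairs $(p,q)$ and $(q,p)$ are splittings of $v$. The pairs $(p,-q)$ and $(-q,p)$ are splittings of $v'$.

All four splittings are blocked. So the pairs $(z_i(p),z_i(q))$ exhibit all four sign patterns $(+,-)$, $(-,+)$, $(+,+)$ and $(-,-)$. This requires $d+1\ge4$, a contradiction. Example 2.3 attains $2^n-1$, with its row repeated if $d=2$. ■

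A third row supplies the missing sign pattern.

**Theorem 4.2** *For every $d\ge3$, the maximum of $|T_c(b,\mathbf 1)|$ over all $0/1$ programs with $d$ rows and $n$ variables is $\Theta(3^n/\sqrt n)$. The implied constants do not depend on $d$.*

*Proof.* Suppose that two distinct basis elements satisfy $p^-=v^-$ and $p^+\le v^+$. Then $Ap\le Av$, so $p$ is a reducer of $v$, which is impossible. Hence, for a fixed negative part, the positive parts form an antichain. By Sperner's theorem, an antichain of subsets of an $s$-set has at most $\binom s{\lfloor s/2\rfloor}\le2^s/\sqrt{s+1}$ members. The Cauchy–Schwarz inequality now gives
$$|T_c(b,\mathbf 1)|\le\sum_{s=0}^n\binom ns\frac{2^s}{\sqrt{s+1}}\le\Bigl(3^n\sum_{s=0}^n\binom ns\frac{2^s}{s+1}\Bigr)^{1/2}\le3^n\sqrt{\frac3{2(n+1)}} .$$

For the lower bound it suffices to treat $d=3$, since rows can be repeated. Put
$$\ell(x)=\sum_{j=1}^nx_j,\qquad f(x)=\sum_{j=1}^{n-1}2^{j-1}x_j,\qquad g(x)=2^{n-1}x_n,$$
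and define
$$c=A_1=2^n\ell+g+f,\qquad A_2=2^n\ell+g-f,\qquad A_3=2^n\ell-g+f,\qquad b=A\mathbf 1 .$$
All coefficients are positive. On sign vectors we have $|f|<2^{n-1}$ and $|f|+|g|<2^n$, and $f+g$ vanishes only at $0$. In particular, $c$ is generic.

Let $v$ be a sign vector with $v_n=1$ and $\ell(v)=0$. Then $cv>0$. Let $(p,q)$ be a splitting of $v$. If $\ell(p)>0$, coordinate 1 blocks it. If $\ell(p)<0$, coordinate 4 does.

Otherwise $\ell(p)=\ell(q)=0$. On such vectors, the four coordinates of $z$ are the four functions $\pm g\pm f$. If $p_n=1$, then $g(q)=0$ and $f(q)\ne0$. The coordinate $g+\epsilon f$, with the sign $\epsilon$ chosen so that $\epsilon f(q)<0$, blocks the splitting. If $q_n=1$, the coordinate $-g+\epsilon f$ with $\epsilon f(p)>0$ blocks it in the same way.

So every such $v$ lies in $T_c(b,\mathbf 1)$. These vectors correspond to the elements of $\{0,\pm1\}^{n-1}$ with sum $-1$. By the local central limit theorem, their number is asymptotic to $3^{n-1}\sqrt{3/(4\pi n)}$. ■

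With three constraints, then, a truncated basis can be exponentially larger than the set of all $0/1$ points. Further constraints increase the worst case by at most a constant factor.
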